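# An Approximation Scheme for Common-Deadline Energy Minimization on Heterogeneous Processors with Interval Eligibility Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasks with a common deadline are assigned, without migration, to speed-scalable processors, and each task may use only some of the processors. Minimizing the energy is APX-hard in general. If the processors are ordered and every task is eligible on an interval of them, the makespan is still NP-hard to approximate below $9/8$. We prove that the energy nevertheless has a deterministic polynomial time approximation scheme (PTAS) under interval restrictions. Each processor may have its own convex power function, provided that it vanishes at speed zero and has growth exponent at most a fixed $\alpha$. For the common power function $s^\alpha$ we obtain an efficient scheme (EPTAS) on a wider family of restrictions, defined by balanced cuts without large induced matchings. This family includes two-resource restrictions and minor-free eligibility graphs. Both schemes assume unbounded speeds. If feasible speed limits are imposed, the same energy bound holds with the limits exceeded by a factor of at most $3+\varepsilon$.

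## 1 Introduction

A processor saves energy by running slowly, because its power is a convex function of its speed [2]. On parallel processors with a common deadline, saving energy therefore means balancing the load. In many systems a task can run only where its data or its required hardware is present. Jin, Zhang, Song, Fan and Liu [1] called the resulting problem *scheduling with energy minimization on restricted parallel processors* (SEMRPP).

For the power function $s^\alpha$, they obtained an exact algorithm for equal tasks and a PTAS in the absence of restrictions. With unequal tasks and restrictions together, their guarantee is nearly $2^\alpha$. Arbitrary restrictions rule out a PTAS unless P = NP [4]. However, the restrictions that arise in applications usually have structure [3]:

- *Interval*: the processors are ordered, and each eligible set is an interval. Inclusive and nested sets are special cases.
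- *Tree-hierarchical*: the processors form a rooted tree, and each eligible set is a path to the root.
- *Two-resource*: a processor has two capacities, a task has two demands, and both demands must be met. This contains the other two cases.

We ask whether such structure allows nearly optimal energy.

**Previous Work:** With power $s^\alpha$, the energy is the $\alpha$-th power of the $\ell_\alpha$ norm of the loads. Azar et al. [4] gave a 2-approximation for this norm and proved APX-hardness for every $\alpha>1$. Better constants were found in [5, 6, 7], even for unrelated processors. For $\alpha=2$, the algorithm of Im and Li [7] approximates the energy within $4/3$. Bampis et al. [8] allow a different exponent on each processor and obtain a generalized Bell number as the ratio. Approximation schemes are known without restrictions [9, 10] and for a constant number of processor types [11, 12].

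Structured restrictions have mostly been studied for the makespan. A PTAS exists for inclusive [13], nested [14, 15] and tree-hierarchical sets [15], and for eligibility graphs of bounded rank-width [16]. This line of work stops at intervals, where Maack and Jansen [17] excluded a PTAS. Maack, Pukrop and Rodriguez Rasmussen [18] raised the hardness to $9/8$ for intervals and $8/7$ for two resources. To our knowledge, no approximation scheme for the energy was known under interval restrictions, even for identical processors and $\alpha=2$.

**Our contribution:** We show that this barrier does not apply to the energy. Fix $\alpha>1$ and suppose that speeds are unbounded.

- Our main result (Theorem 2) is a PTAS for interval restrictions on *heterogeneous* processors. It covers all power functions satisfying (1) below, for example $c_is^{\alpha_i}$ with arbitrary $c_i>0$ and $1\le\alpha_i\le\alpha$.
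- For identical processors with power $s^\alpha$, Theorem 1 gives an EPTAS on all *separable* eligibility graphs (Definition 1). These include all the restrictions listed above. The algorithm needs no decomposition of the graph.

With speed limits, both algorithms exceed them by a factor of at most $3+\varepsilon$. By [18], no factor below $9/8$ is possible unless P = NP.

The main result rests on two observations. First, the intervals of equal tasks can be enlarged until each processor lies in only a constant number of distinct intervals, while every Hall condition changes only slightly. Second, a dynamic program can track each resulting group of tasks with a randomly rounded counter of constant size. Only logarithmically many task sizes matter, so the program has polynomially many states.

Several ingredients are borrowed. Section 3 uses the relaxation of [5], the rounding of [19] and the shifting technique [20]. The counters are in the spirit of approximate counting [21] and of mean-preserving discretization in stochastic optimization [22]. Section 4 uses recursive separation [23], an iteration modelled on strong regularity [24], and the round-or-cut method [25]. Local relaxations were used to exploit an unknown decomposition in [26].

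Section 2 gives the model, and Section 3 reduces it to a problem in which tasks may be rejected. Sections 4 and 5 treat uniform and general processors and can be read independently. Section 6 concludes.

## 2 Problem and Model

There are $n$ tasks $\mathcal J$ and $m$ processors $\mathcal P$. Task $j$ has work $w_j>0$ and must be assigned to one processor of its eligible set $\mathcal M_j$. We write $w(D)=\sum_{j\in D}w_j$. The bipartite *eligibility graph* $G$ joins $j$ to the processors of $\mathcal M_j$.

All tasks are available at time 0, and we scale the deadline to 1. By convexity, a processor with load $L_i$ runs at constant speed $L_i$. It then uses energy $f_i(L_i)$, where $f_i$ is its power function. We assume that $f_i$ is convex, that $f_i(0)=0<f_i(L)$ for $L>0$, and that
$$f_i(\theta L)\le\theta^\alpha f_i(L)\qquad\text{for all }\theta\ge1,\ L\ge0. \tag{1}$$
The constant $\alpha>1$ is fixed, and constants in $O(\cdot)$ may depend on it. We assume that $f_i$ can be evaluated in polynomial time, and as usual we ignore the precision of irrational values.

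Processor $i$ may have a speed limit $T_i\in(0,\infty]$. There is no minimum speed. The problem is
$$\mathbf{(P_0)}\qquad \mathrm{OPT}=\min\Big\{\sum_i f_i(L_i):\ \text{all tasks are assigned and }L_i\le T_i\text{ for all }i\Big\},$$
which we assume to be feasible. An *$\varepsilon$-schedule* assigns all tasks to eligible processors, has energy at most $(1+\varepsilon)\mathrm{OPT}$, and satisfies $L_i\le(3+\varepsilon)T_i$. If all $T_i=\infty$, it is simply a $(1+\varepsilon)$-approximation.

Let $p_i(L)=f_i(L)/L$ be the energy per unit of work, with $p_i(0)=0$. The function $p_i$ is nondecreasing, so $f_i$ is superadditive. By (1), $p_i(\theta L)\le\theta^{\alpha}p_i(L)$ for $\theta\ge1$. Distinguishing $B\le\delta A$ from $B>\delta A$ gives, for every $\delta>0$,
$$f_i(A+B)\le(1+\delta)^\alpha f_i(A)+(1+1/\delta)^\alpha f_i(B). \tag{2}$$

## 3 Preliminary Lemmas

**Lemma 1 (Shmoys and Tardos [19]).** *Given a fractional assignment $x$ of the tasks and costs $c_{ij}$, one can find in polynomial time an integral assignment within the support of $x$ whose cost is at most $\sum c_{ij}x_{ij}$. On each processor, its load without the largest task is at most the load of $x$.*

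**Lemma 2.** *A schedule with energy at most $2^{2\alpha+1}\mathrm{OPT}$ and loads at most $2T_i$ can be found in polynomial time.*

*Proof.* Let $\bar f_i$ interpolate $f_i$ linearly at $0,w_{\min},2w_{\min},4w_{\min},\dots$. Then $\bar f_i\ge f_i$, and $\bar f_i(L)\le2^\alpha f_i(L)$ for $L\ge w_{\min}$. Minimize
$$\sum_i\bar f_i\Big(\sum_jw_jx_{ij}\Big)+\sum_{i,j}f_i(w_j)x_{ij}$$
over fractional assignments that have loads at most $T_i$ and use only eligible pairs with $w_j\le T_i$. This is a linear program. By superadditivity its value is at most $(2^\alpha+1)\mathrm{OPT}$. Apply Lemma 1 with $c_{ij}=f_i(w_j)$, and then (2) with $\delta=1$. ∎

For a set of tasks of total work $W$ and a penalty $\rho>0$, consider partial schedules, in which tasks may be rejected:
$$\mathbf{(P_1)}\qquad\text{minimize }\ \Phi=\sum_if_i(L_i)+\rho\cdot(\text{rejected work})\quad\text{subject to }L_i\le T_i .$$
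The optimum $\Phi^*$ is at most $\rho W$. An *$\eta$-solver* returns a partial schedule with $\Phi\le\Phi^*+\eta\rho W$ and $L_i\le(1+\eta)T_i$.

**Lemma 3.** *For every $\varepsilon>0$ there is $\eta=\eta(\alpha,\varepsilon)>0$ such that an $\varepsilon$-schedule can be computed with at most $n$ calls of an $\eta$-solver on subsets of $\mathcal J$. The additional time is a function of $\varepsilon$ times a fixed polynomial.*

*Proof.* Take a small $\delta>0$ and put
$$\Gamma=(1+1/\delta)^\alpha,\qquad H=\lceil\alpha2^\alpha\Gamma/\delta\rceil,\qquad\eta=\delta H^{-2H}.$$
Compute the *reference schedule* of Lemma 2. If it puts task $j$ on a processor $i$ of load $L$, set $\lambda_j=p_i(L)$. Define the *price* of a task set by $\pi(D)=\sum_{j\in D}\lambda_jw_j$. Then $\pi(\mathcal J)=O(\mathrm{OPT})$. Moreover, any set $D$, placed alone on its reference processors, uses energy at most $\pi(D)$.

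*i. Form bands.* Give task $j$ the level $\lfloor\log_{H^2}\lambda_j\rfloor$. Set aside the levels in the residue class modulo $H$ of least price. This price is at most $\pi(\mathcal J)/H$. The other tasks form bands $\mathcal J_1,\mathcal J_2,\dots$ with
$$\ell_b\le\lambda_j\le u_b\ \ (j\in\mathcal J_b),\qquad u_b=H^{2H-2}\ell_b,\qquad \ell_b\ge H^2u_{b-1}.$$

Call the solver on each band with penalty $\rho_b=Hu_b$. Let $\Phi_b$ be the cost and $L_{ib}$ the loads it returns. We may assume $p_i(L_{ib})\le\rho_b$, since otherwise rejecting that load lowers $\Phi_b$.

We have $\eta\rho_bw(\mathcal J_b)\le\delta\pi(\mathcal J_b)$. Restricting an optimal schedule to each band and using superadditivity gives
$$\Sigma:=\sum_b\Phi_b\le\mathrm{OPT}+\delta\pi(\mathcal J).$$

*ii. Superimpose the bands.* Fix a processor, omit its index, and let $S_b=L_1+\dots+L_b$. Since $S_b\le2\max(S_{b-1},L_b)$ and $2^\alpha\rho_{b-1}\le\rho_b$, induction gives $p(S_b)\le2^\alpha\rho_b$.

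If $S_{b-1}\le\delta L_b$, then $f(S_b)\le(1+\delta)^\alpha f(L_b)$. Otherwise $S_b\le(1+1/\delta)S_{b-1}$. By (1) and Bernoulli's inequality, $f(S_{b-1})\ge(1-\alpha L_b/S_b)f(S_b)$. Hence
$$f(S_b)-f(S_{b-1})\le\alpha L_b\,p(S_b)\le\alpha\Gamma2^\alpha\rho_{b-1}L_b\le\delta\ell_bL_b .$$
Summing over bands and processors, the superimposed schedule has energy at most $(1+\delta)^\alpha\Sigma+\delta\pi(\mathcal J)$.

*iii. Control the speeds.* On processor $i$, add up the loads from the highest band downwards. If the sum first reaches $\delta T_i$ at band $b$, remove all lower bands from $i$. The remaining load is at most $(1+2\delta)T_i$.

The removed tasks have price at most
$$2T_i\sum_{b'<b}u_{b'}\le4T_i\ell_b/H^2\le\delta T_i\ell_b/H.$$
This is at most $1/H$ times the price of the tasks kept on $i$.

*iv. Complete the schedule.* Let $D$ contain the tasks that were set aside, rejected or removed. Then $\pi(D)\le(2\pi(\mathcal J)+\Sigma)/H$. Put these tasks on their reference processors. All loads are now at most $(3+2\delta)T_i$. By (2), the energy is at most
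$$(1+\delta)^\alpha\big((1+\delta)^\alpha\Sigma+\delta\pi(\mathcal J)\big)+\Gamma\pi(D)\le(1+O(\delta))\mathrm{OPT}.\qquad∎$$

It remains to construct solvers. Since $\eta$ is arbitrary, guarantees with $O(\eta)$ in place of $\eta$ suffice.

## 4 Uniform processors

In this section $f_i(L)=L^\alpha$ and $T_i=T$ for all $i$. We call a running time *efficient* if it is a function of the accuracy parameters times a fixed polynomial in the input size.

**Definition 1.** Let $c\ge1$ and $0\le\beta<1$. The graph $G$ is *$(c,\beta)$-separable* if, for every set $V$ of at least two processors, $V\cup\mathcal J$ can be split into two sides so that:

- each side contains at most $2|V|/3$ processors, and
- every induced matching of $G$ has at most $c|V|^\beta$ edges between the sides.

This property survives the deletion of tasks and processors. It relaxes bounded sim-width [27]. In particular it holds with $\beta=0$ for bounded mim-width or rank-width, by taking a balanced edge of the decomposition tree.

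**Proposition 1.** *Two-resource restrictions are $(1,0)$-separable. Graphs excluding a fixed minor are $(c,1/2)$-separable for a constant $c$ depending on the minor.*

*Proof.* Sort $V$ by the first resource and split it into a low and a high half. Put a task on the low side exactly if it is eligible on some low processor. Every crossing edge then joins a low task to a high processor. The first demand of a low task is met by all high processors, so the neighbourhoods of these tasks in the high half are nested. An induced matching therefore has at most one crossing edge.

In a minor-free graph the tasks have $O(|V|)$ distinct neighbourhoods in $V$ [28]. Keep one task for each. The resulting graph has a set of $O(\sqrt{|V|})$ vertices whose removal leaves two nonadjacent sides, each with at most $2|V|/3$ processors [29]. Distribute this separator so as to keep the balance, and put each omitted task with its representative. An induced matching uses at most one task per neighbourhood, so its number of crossing edges is at most the size of the separator. ∎

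From now on $G$ is $(c,\beta)$-separable, with $c$ and $\beta$ fixed. Given a colouring of the processors, call an edge $(i,j)$ *unique* if $i$ is the only processor of its colour in $\mathcal M_j$.

**Lemma 4.** *Let the processors have $k$ colours. Let $y\ge0$ be weights on pairs of processors, with total weight at most 1 at each processor. Suppose that each pair of positive weight is joined to a common task by two unique edges. For every $\xi>0$, one can efficiently partition the processors into parts of size at most $r=r(k,\xi)$ so that the weight between parts is at most $\xi m$.*

*Proof.* Take a set $V$ of processors and its split from Definition 1. Consider a matching of positive pairs across the split. For each pair, one of its two unique edges crosses the split. Among these edges, those whose processors have a given colour form an induced matching. So the matching has at most $kc|V|^\beta$ pairs. By König's theorem, the weight across the split is also at most $kc|V|^\beta$.

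Split recursively until all parts have size at most $r$. When a set $V'$ is split, charge $kc|V'|^{\beta-1}$ to each of its processors. The charges to one processor are bounded by a geometric series, and they total at most $\xi/4$ if $r$ is large enough.

Next, split each part into its connected components in the graph $Y$ of pairs of weight at least $\xi/(2r)$. This cuts at most $\xi|V|/4$ more weight. By averaging, every nonempty $V$ contains a set $R$ that is connected in $Y$ and satisfies
$$1\le|R|\le r,\qquad y(R,V\setminus R)\le\xi|R|.$$

The degrees of $Y$ are at most $2r/\xi$, so we can find such a set efficiently by enumeration. Start with $V=\mathcal P$, remove $R$, and repeat. ∎

We now normalize $\mathbf{(P_1)}$. No optimal solution has a load above $T'=\min(T,\rho^{1/(\alpha-1)})$, so we reject all tasks larger than $T'$. Measure work in units of $T'$ and cost in units of $\rho T'$. Then the load limit is 1, all $w_j\le1$, and
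$$\Phi=\mu\sum_iL_i^\alpha+\text{rejected work},\qquad\text{where }\mu\le1 .$$

**Lemma 5.** *For every $\eta\in(0,1)$ there is $\theta=\theta(\alpha,\eta)>0$ such that we may assume $m\le W/\theta$, where $W$ is the original total work. The reduction adds $O(\eta)W$ to the cost and creates loads of at most $1+\eta$.*

*Proof.* Choose $\theta\le\eta$ with $(1+1/\eta)^\alpha\theta^{\alpha-1}\le\eta$. Compute a maximum flow in $G$ with supplies $w_j$ and processor capacities $\theta$. Let $\mathcal J'$ and $\mathcal P'$ be the tasks and processors reachable from the source in the residual network. Tasks of $\mathcal J'$ are eligible only on $\mathcal P'$. These processors are saturated, so $|\mathcal P'|\le W/\theta$.

All other tasks are routed completely to processors outside $\mathcal P'$. Round them by Lemma 1. The loads are at most $1+\theta$, and by (2) the cost is at most
$$\mu(1+\eta)^\alpha\sum_{j\notin\mathcal J'}w_j^\alpha+\eta W.$$
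Deleting task $j$ from any solution saves at least $\mu w_j^\alpha$. We therefore lose only $O(\eta)W$, and continue with $\mathcal J'$ and $\mathcal P'$. ∎

Put $N=W+m$, and choose $\delta\le\eta\theta$ with $1/\delta$ an integer. An error of $O(\delta)N$ now suffices.

Call a task *small* if $w_j\le\delta$ and *large* otherwise. Round the large works down to multiples of $\delta^2$. Restoring them at the end multiplies loads by at most $1+\delta$ and the cost by at most $(1+\delta)^\alpha$. The small tasks form one *type*, and each rounded size forms another. Let $t\le\delta^{-2}+1$ be the number of types, and let $\tau(j)$ be the type of $j$.

A *local schedule* $(X,Z)$ on a set $R$ of processors has the following form.

- $X$ is a fractional partial assignment to eligible processors of $R$ that is integral on large tasks.
- Each $i\in R$ has load at most some multiple $h_i\le1$ of $\delta$.
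- $Z_i$ is $\mu h_i^\alpha$ rounded up to a multiple of $\delta$.

Let $Q_R$ be the convex hull of the local schedules on $R$. Fix the $h_i$ and the number of large tasks of each type on each processor. The remaining constraints on large tasks are integral transportation constraints. For bounded $|R|$, the set $Q_R$ is thus the convex hull of a bounded number of explicit polytopes. We can efficiently either separate a point from $Q_R$ or write it as a convex combination of polynomially many local schedules.

A *candidate* is a pair $(x,z)$, where $x$ is a fractional partial assignment to eligible processors with loads at most 1, and $z\in\mathbb R^m$. Its cost is
$$\Phi(x,z)=\sum_iz_i+\sum_jw_j\Big(1-\sum_ix_{ij}\Big).$$

**Lemma 6.** *There are $r=r(\delta)$ and an efficient algorithm that, given a candidate $(x,z)$, returns one of the following:*

- *a set $R$ with $|R|\le r$ such that the restriction of $(x,z)$ to $R$ is not in $Q_R$;*
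- *an integral partial schedule with loads at most 1 and cost at most $\Phi(x,z)+O(\delta)N$.*

*Proof.* Put $\nu=\delta/t$ and $\gamma=\nu^3$. We use constants $1=\sigma_0>\sigma_1>\cdots$, which are defined in step ii and do not depend on the candidate.

*i. Extract a core.* We grow a set $E$ of *core* edges, initially empty. In round $q=1,2,\dots$ define
$$a_j=1-\sum_{i:(i,j)\in E}x_{ij},\qquad b_{i\tau}=\sum_{j:\ \tau(j)=\tau,\ (i,j)\notin E}w_jx_{ij},\qquad b=\sum_{i,\tau}b_{i\tau}.$$
Build a network in which task $j$ has supply $w_ja_j$ and node $(i,\tau)$ has capacity $b_{i\tau}$. For each $i\in\mathcal M_j$, add an arc from $j$ to $(i,\tau(j))$ of capacity $\sigma_qw_j$. If there is a flow $\varphi$ of value at least $b-\delta N$, stop.

Otherwise take a minimum cut. Let $\mathcal A$ be the tasks on its source side, $S$ the nodes $(i,\tau)$ on its sink side, and $d_j$ the number of arcs from $j$ to $S$. Then
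$$\sum_{j\notin\mathcal A}w_ja_j+\sum_{(i,\tau)\notin S}b_{i\tau}+\sigma_q\sum_{j\in\mathcal A}w_jd_j<b-\delta N .$$
Minimality gives $d_j\le1/\sigma_q$ for $j\in\mathcal A$.

The non-core part of $x$ is a flow of value $b$ if we ignore the arc capacities. It must therefore send more than $\delta N+\sigma_q\sum_{j\in\mathcal A}w_jd_j$ from $\mathcal A$ to $S$. So the non-core edges from $\mathcal A$ to $S$ with $x_{ij}>\sigma_q$ carry work greater than $\delta N$. Add them to $E$. The process stops in some round $q\le1/\delta+1$.

*ii. Partition the processors.* Let $q$ be the last round and $\sigma=\sigma_{q-1}$. Every core edge has $x_{ij}>\sigma$. So a task has at most $1/\sigma$ core edges, and the tasks with a core edge at a given processor have total work at most $1/\sigma$.

Each earlier round and each type $\tau$ gives a processor set $\{i:(i,\tau)\in S\}$. For each core edge $(i,j)$, one of these sets contains $i$ and at most $1/\sigma$ members of $\mathcal M_j$. Colour each processor by its membership in these at most $t/\delta$ sets, together with a random label among $\lceil1/(\delta\sigma^2)\rceil$ values.

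By a union bound over pairs of equal labels, a task has a non-unique core edge with probability at most $\delta$. Fix the labels by conditional expectations so that such tasks have work at most $\delta W$. Call these tasks *bad*.

Let $y_{ii'}$ be $\sigma^2$ times the work of the non-bad tasks with core edges to both $i$ and $i'$. Apply Lemma 4 with $\xi=\delta\sigma^2$. The non-bad tasks whose core edges reach two parts have work at most $\delta m$. Call them bad as well. Every other task with a core edge has a single *home* part.

The bound $r_q$ on the part size depends only on $\delta$ and $\sigma_{q-1}$. We may therefore define $\sigma_q=\gamma\sigma_{q-1}/r_q$, and we let $r$ be the largest $r_q$ with $q\le1/\delta+1$. For every part $R$, task $j$ and processor $i$, the arc capacities give
$$\sum_{i'\in R}\varphi_{i'j}\le\gamma w_j,\qquad\sum_{j'\text{ with home }R}\varphi_{ij'}\le\gamma. \tag{3}$$

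*iii. Sample.* If the restriction of $(x,z)$ to some part $R$ is not in $Q_R$, return $R$. Otherwise draw, independently for each part, a local schedule $(X,Z)$ whose mean is that restriction. Keep $X$ only on the core edges of non-bad tasks.

Define $A_j$ and $B_{i\tau}$ like $a_j$ and $b_{i\tau}$, with $X$ in place of $x$. For a non-bad task, $A_j\in[0,1]$ is its unassigned fraction. The value $B_{i\tau}\in[0,1]$ is room that has been vacated on processor $i$. Their means are $a_j$ and $b_{i\tau}$.

Delete from $\varphi$ the flow at bad tasks, at tasks with $a_j<\nu$, at nodes with $b_{i\tau}<\nu$, and between a task and its home. This loses $O(\delta)N$. For the remaining tasks and nodes put
$$\hat A_j=A_j/a_j,\qquad\hat B_{i\tau}=B_{i\tau}/b_{i\tau},\qquad F_{ij}=\varphi_{ij}\hat A_j\hat B_{i\tau(j)} .$$
The variables $\hat A_j$ and $\hat B_{i\tau}$ lie in $[0,1/\nu]$ and have mean 1. By independence, $\mathbb EF_{ij}=\varphi_{ij}$. Moreover,
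$$\sum_iF_{ij}\le w_jA_j+\hat A_j|D_j|,\qquad\text{where }D_j=\sum_i\varphi_{ij}(\hat B_{i\tau(j)}-1),$$
$$\sum_{j:\tau(j)=\tau}F_{ij}\le B_{i\tau}+\hat B_{i\tau}|D_{i\tau}|,\qquad\text{where }D_{i\tau}=\sum_{j:\tau(j)=\tau}\varphi_{ij}(\hat A_j-1).$$

A variable in $[0,M]$ has variance at most $M$ times its mean. Group the sums by parts, noting that $\hat A_j=1$ for a task without a home. Then (3) gives
$$\mathbb ED_j^2\le\gamma w_j^2/\nu=\nu^2w_j^2,\qquad \mathbb ED_{i\tau}^2\le\nu^2.$$
Also, $D_j$ is independent of $\hat A_j$, and $D_{i\tau}$ is independent of $\hat B_{i\tau}$. The expected total excess of $F$ is therefore at most $\nu W+\nu tm\le\delta N$.

Remove this excess, and add work $F_{ij}$ to the kept part of $X$ on each pair $(i,j)$. We obtain a fractional partial assignment of expected work at least $\sum w_jx_{ij}-O(\delta)N$. On every processor it has no more work of any type than $X$ has.

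*iv. Round.* For a large type, $X$ provides an integer number of slots on each processor. An integral assignment to these slots therefore loses nothing.

For the small tasks, take a vertex solution that maximizes the assigned work within the room provided by $X$. Its number of positive variables is at most $m$ plus the number of fully assigned tasks. So at most $m$ tasks are fractional, and rejecting them costs at most $\delta m$. The energy is at most $\sum_iZ_i$. This proves the bound in expectation.

To derandomize, replace each $|D|$ by the upper bound $s/2+D^2/(2s)$, with $s=\nu w_j$ or $s=\nu$ respectively. The estimate of the expectation is unchanged. The bound on the cost becomes a polynomial of degree three in the sampled values, so we can fix the parts one at a time by conditional expectations. ∎

**Theorem 1.** *Fix $\alpha>1$, $c\ge1$ and $0\le\beta<1$. For identical processors with power $s^\alpha$ and a $(c,\beta)$-separable eligibility graph, an $\varepsilon$-schedule can be computed deterministically in time $g(\varepsilon)\cdot|I|^{O(1)}$. Here $|I|$ is the input size and the exponent does not depend on $\varepsilon$.*

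*Proof.* For $\Theta=0,\delta N,2\delta N,\dots$, consider the candidates of cost at most $\Theta$ whose restrictions lie in $Q_R$ for all $|R|\le r$. They form a polytope of efficiently bounded facet complexity. An optimal partial schedule shows that it is nonempty once $\Theta\ge\Phi^*+(\alpha+1)\delta m$.

Run the ellipsoid method [30] on this polytope. At each query, check the explicit constraints and then apply Lemma 6. We either obtain a separating hyperplane or stop with a schedule of cost at most $\Theta+O(\delta)N$. If the polytope is nonempty, the second outcome must eventually occur.

The first successful $\Theta$ thus gives cost at most $\Phi^*+O(\delta)N$. With Lemma 5 this is an efficient $O(\eta)$-solver, and Lemma 3 finishes the proof. ∎

## 5 General processors

Now the functions $f_i$ and limits $T_i$ are arbitrary, subject to Section 2. The processors are ordered, and every $\mathcal M_j$ is an interval.

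A task may now fill one processor and be negligible on another, so a constant number of types no longer suffices. We first simplify the intervals of each task size separately. Throughout, $\eta\le1/4$ and $1/\eta$ is a power of two.

**Lemma 7.** *Given $N$ tasks with eligibility intervals, one can in polynomial time discard at most $9\eta N$ of them and choose intervals $\mathcal M'_j\supseteq\mathcal M_j$ for the others so that:*

*(i) every processor lies in at most $3\eta^{-4}$ distinct sets $\mathcal M'_j$;*

*(ii) for every set $U$ of processors, at most $24\eta N$ remaining tasks satisfy $\mathcal M_j\subseteq U$ and $\mathcal M'_j\not\subseteq U$.*

*Proof.* Place the processors in order on a line. Give each task a left endpoint just before its first processor and a right endpoint just after its last. Choose coordinates so that these $2N$ endpoints are the integers $1,\dots,2N$, and the processors are distinct non-integers in $(0,2N+1)$. Task $j$ becomes an interval $[a_j,b_j]$ containing exactly the processors of $\mathcal M_j$.

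*Construction.* Process the scales $\ell=1,2,4,\dots$ up to the first one greater than $2N$. The *cells* of scale $\ell$ are the intervals $D=[h\ell,(h+1)\ell)$ with integer $h$. We write $D^+=[h\ell,(h+2)\ell]$.

Task $j$ *waits* in $D$ if $a_j\in D$, $b_j-a_j\le\ell$, and $j$ was not captured at a smaller scale. If at least $\eta\ell$ tasks wait in $D$, then $D$ is *active* and *captures* all of them. At the last scale all uncaptured tasks wait in one cell. So fewer than $4\eta N$ tasks are never captured, and we discard them.

For a task captured by a cell $D$ of scale $\ell$, round both endpoints outwards to multiples of $\eta\ell$. Let $\mathcal M'_j$ be the processors in the rounded interval. This interval lies in $D^+$, and each active cell produces at most $3\eta^{-2}$ distinct intervals.

*(i)* Each active cell of scale $\ell$ captures at least $\eta\ell$ tasks, so the active cells have total length at most $N/\eta$. Define the *depth* of an active cell $D$ as the number of active cells $D_1$ of equal or larger scale with $D_1^+\cap D^+\ne\emptyset$. Discard all tasks captured by cells of depth greater than $\eta^{-2}$.

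If $D_1=[h\ell_1,(h+1)\ell_1)$ counts towards the depth of $D$, then
$$D\subseteq[(h-2)\ell_1,(h+3)\ell_1).$$
Over all active $D_1$, these five-fold intervals contain at most $5N/\eta$ integers, counted with multiplicity. The left endpoint of each newly discarded task is counted more than $\eta^{-2}$ times. Hence there are at most $5\eta N$ such tasks.

A point lies in $D^+$ for at most $\eta^{-2}$ of the remaining cells $D$, because all of these cells count towards the depth of the smallest one. This proves (i).

*(ii)* The processors outside $U$ cut $(0,2N+1)$ into open *gaps*. A task with $\mathcal M_j\subseteq U$ lies in a gap $I$ of length $|I|>1$. If $\mathcal M'_j\not\subseteq U$, its rounded interval contains an end of $I$. Fix $I$, and let $\ell_0<2|I|$ be the smallest scale that is at least $|I|$. We count two kinds of such tasks.

Suppose the task was captured at a scale at most $\ell_0$. If $\eta\ell_0\le1$, rounding does not move its integer endpoints, so there is no such task. Otherwise one of its endpoints is at distance less than the integer $\eta\ell_0$ from an end of $I$. There are at most $2\eta\ell_0$ such tasks.

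Suppose the task was captured at a larger scale. Then it waited at scale $\ell_0$ in an inactive cell meeting $I$. There are at most two such cells, so there are fewer than $2\eta\ell_0$ such tasks.

The gap thus accounts for at most $8\eta|I|$ tasks. The gaps have total length $2N+1\le3N$, which proves (ii). ∎

A *group* $g$ consists of $n_g$ tasks with the same work $v_g$ and the same interval. Suppose that each processor lies in the intervals of at most $d$ groups. An exact dynamic program would store $d$ counts and need $n^{O(d)}$ states. Since $d$ will be logarithmic, this is too many. The next lemma uses only a constant number of values for each count.

**Lemma 8.** *Suppose that all works are multiples of $u$, the total work is at most $W$, and each processor lies in the intervals of at most $d$ groups. Then a partial schedule with loads at most $T_i$ and $\Phi\le\Phi^*+4\eta\rho W$ can be computed deterministically in time polynomial in the input size, $W/u$ and $(2/\eta^2)^d$.*

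*Proof.* We define a random process, solve it optimally, and then steer it deterministically.

*i. The process.* Each group has a counter $r_g$, initially $n_g$, and a step size $\Delta_g=\eta^2n_g$. Visit the processors in order. At processor $i$, visit each group $g$ whose interval contains $i$, and do the following.

1. A controller reserves an integer number $s\in[0,n_g]$ of slots of size $v_g$ on $i$, keeping the reserved load of $i$ at most $T_i$. If $r_g\le0$, it must choose $s=0$.
2. The number $s$ is rounded at random to a neighbouring multiple $\tilde s$ of $\Delta_g$, with $\mathbb E\tilde s=s$.
3. The counter $r_g$ decreases by $\tilde s$.

On leaving processor $i$, the controller pays $f_i$ of its reserved load. On leaving the last processor of group $g$, it pays $\rho v_g\max(r_g,0)$.

Each counter is a multiple of $\Delta_g$ in $(-n_g,n_g]$, so it takes at most $2/\eta^2$ values. The future depends only on the current step, the load of the current processor, and the counters of the at most $d$ groups containing that processor. Backward induction therefore computes, within the stated time, the minimum expected future payment $V$ and an optimal action for every state. Let $V_0$ be the initial value.

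*ii. The counters are accurate under every controller.* Let $e_g$ be the running sum of $s-\tilde s$ for group $g$. The number of slots reserved for $g$ so far is $n_g-r_g+e_g$.

In one step, $e_g$ changes by a variable of mean zero and variance at most $s\Delta_g$. In the same step, $r_g$ decreases by $s$ in expectation. Hence
$$Y_g=e_g^2+\Delta_g(r_g+n_g)$$
does not increase in conditional expectation. It starts at $2\eta^2n_g^2$ and is always at least $e_g^2$. In particular, $\mathbb E|e_g|\le2\eta n_g$ at the end.

*iii. The value is small.* Let the controller copy an optimal partial schedule, except that it reserves nothing for $g$ once $r_g\le0$. Its loads never exceed the optimal loads.

If $r_g>0$ at the end, then all the slots of the optimal schedule for $g$ were reserved. In that case $r_g$ equals $e_g$ plus the number of tasks of $g$ that the optimum rejects. By step ii,
$$V_0\le\Phi^*+2\eta\rho W .$$

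*iv. Extract a schedule.* Run the optimal controller, and keep track of the errors $e_g$ along this single run. Consider
$$\Psi=(\text{payment so far})+V(\text{current state})+\sum_g\frac{\rho v_gY_g}{2\eta n_g}.$$
Initially $\Psi\le V_0+\eta\rho W$, and no step increases $\Psi$ in expectation. Each step has at most two outcomes, so we can always choose one that does not increase $\Psi$.

Finally, fill the reserved slots with tasks and leave surplus slots empty. At most $\max(r_g,0)+|e_g|$ tasks of group $g$ remain unplaced. Since
$$|e_g|\le\frac{Y_g}{2\eta n_g}+\frac{\eta n_g}2,$$
the cost is at most $\Psi+\eta\rho W/2\le\Phi^*+4\eta\rho W$. ∎

The two lemmas combine into the following solver for $\mathbf{(P_1)}$.

**Algorithm 1.**

1. Reject all tasks with $w_j<\eta W/n$, and put $u=\eta^2W/n$.
2. Round each other work down to the form $u(1+\eta)^k$ with integer $k$, and then down to a multiple of $u$.
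3. Apply Lemma 7 to the tasks of each rounded size, and reject the discarded tasks.
4. Apply Lemma 8 with the enlarged intervals. Regard each placed task as a slot of its rounded size.
5. For each size, compute a maximum matching of tasks to slots that respects the original sets $\mathcal M_j$. Reject the unmatched tasks and restore the original works.

**Theorem 2.** *Fix $\alpha>1$ and $\varepsilon>0$. Suppose that every eligible set is an interval in a given order of the processors, and that the power functions satisfy the assumptions of Section 2. Then an $\varepsilon$-schedule can be computed deterministically in polynomial time. In particular, without speed limits the problem has a PTAS.*

*Proof.* By Lemma 3, it suffices to show that Algorithm 1 is a polynomial time $O(\eta)$-solver.

Step 1 costs at most $\eta\rho W$. After step 2, each rounded work is at least $(1-2\eta)w_j$, and there are $O(\eta^{-1}\log(n/\eta))$ sizes. By Lemma 7(i), step 4 has
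$$d=O(\eta^{-5}\log(n/\eta)),\qquad W/u=n/\eta^2 .$$
Thus $(2/\eta^2)^d=(n/\eta)^{O(\eta^{-5}\log(1/\eta))}$, which is polynomial for fixed $\eta$.

Step 3 rejects rounded work at most $9\eta W$. Deleting tasks, reducing works and enlarging intervals cannot increase the optimum. So step 4 returns a solution of cost at most $\Phi^*+4\eta\rho W$.

Consider a size with $N$ tasks, and let $A$ be those placed in step 4. For a processor set $U$, every task of $A$ with $\mathcal M'_j\subseteq U$ occupies a slot in $U$. Lemma 7(ii) therefore gives
$$|\{j\in A:\mathcal M_j\subseteq U\}|\le(\text{number of slots of this size in }U)+24\eta N .$$
By the deficiency form of Hall's theorem, step 5 matches at least $|A|-24\eta N$ tasks. No rounded load increases, and the added penalty over all sizes is at most $24\eta\rho W$.

Restoring the works multiplies each of them by at most $1+4\eta$. The loads are thus at most $(1+4\eta)T_i$. By (1) and $\Phi^*\le\rho W$,
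$$\Phi\le(1+4\eta)^\alpha(\Phi^*+37\eta\rho W)+\eta\rho W\le\Phi^*+O(\eta)\rho W.\qquad∎$$

**Corollary 1.** *Consider machines with arbitrary fixed speeds $s_i$ and interval restrictions.*

*(i) For every fixed $p>1$, minimizing the $\ell_p$ norm of the machine completion times has a PTAS.*

*(ii) For every fixed $\varepsilon>0$, given a feasible makespan $C$, one can schedule all but an $\varepsilon$ fraction of the work within makespan $(1+\varepsilon)C$ in polynomial time.*

*Proof.* For (i), take $f_i(L)=(L/s_i)^p$ in Theorem 2. For (ii), run an $\eta$-solver with $f_i(L)=L$, $T_i=s_iC$ and $\rho=1/\eta$. Here $\Phi^*\le W$, so $\Phi\le2W$ and the rejected work is at most $2\eta W$. ∎

Part (ii) explains the contrast with the makespan. The hardness in [17, 18] disappears once a small fraction of the work may be set aside, and Lemma 3 shows that the energy objective can absorb such a fraction.

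## 6 Conclusion

With a common deadline, a fixed growth exponent and unbounded speeds, the energy can be approximated arbitrarily well under interval restrictions, even on heterogeneous processors. For identical processors with power $s^\alpha$, an efficient scheme exists on all separable eligibility graphs. The dependence on $\varepsilon$ is very large in both schemes, and we make no claim about practical running time.

Three questions remain open here:

- Does the heterogeneous case have an EPTAS?
- Does its PTAS extend to two-resource restrictions?
- What is the least violation of the speed limits, between $9/8$ and $3+\varepsilon$, that allows nearly optimal energy in polynomial time?

## References

1. X. Jin, F. Zhang, Y. Song, L. Fan, Z. Liu. Energy-efficient scheduling with time and processors eligibility restrictions. arXiv:1301.4131, 2013.
2. F. Yao, A. Demers, S. Shenker. A scheduling model for reduced CPU energy. FOCS 1995.
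3. J. Y.-T. Leung, C.-L. Li. Scheduling with processing set restrictions: a survey. Int. J. Production Economics, 2008.
4. Y. Azar, L. Epstein, Y. Richter, G. Woeginger. All-norm approximation algorithms. J. Algorithms, 2004.
5. Y. Azar, A. Epstein. Convex programming for scheduling unrelated parallel machines. STOC 2005.
6. V. S. A. Kumar, M. Marathe, S. Parthasarathy, A. Srinivasan. A unified approach to scheduling on unrelated parallel machines. J. ACM, 2009.
7. S. Im, S. Li. Improved approximations for unrelated machine scheduling. SODA 2023.
8. E. Bampis, A. Kononov, D. Letsios, G. Lucarelli, M. Sviridenko. Energy efficient scheduling and routing via randomized rounding. arXiv:1403.4991.
9. N. Alon, Y. Azar, G. Woeginger, T. Yadid. Approximation schemes for scheduling on parallel machines. J. Scheduling, 1998.
10. L. Epstein, J. Sgall. Approximation schemes for scheduling on uniformly related and identical parallel machines. Algorithmica, 2004.
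11. V. Bonifaci, A. Wiese. Scheduling unrelated machines of few different types. arXiv, 2012.
12. I. Kones, A. Levin. A unified framework for designing EPTAS's for load balancing on parallel machines. arXiv:1802.09828.
13. J. Ou, J. Y.-T. Leung, C.-L. Li. Scheduling parallel machines with inclusive processing set restrictions. Naval Research Logistics, 2008.
14. G. Muratore, U. Schwarz, G. Woeginger. Parallel machine scheduling with nested job assignment restrictions. Operations Research Letters, 2010.
15. L. Epstein, A. Levin. Scheduling with processing set restrictions: PTAS results for several variants. Int. J. Production Economics, 2011.
16. K. Jansen, M. Maack, R. Solis-Oba. Structural parameters for scheduling with assignment restrictions. Theoretical Computer Science, 2020.
17. M. Maack, K. Jansen. Inapproximability results for scheduling with interval and resource restrictions. STACS 2020.
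18. M. Maack, S. Pukrop, A. Rodriguez Rasmussen. (In-)approximability results for interval, resource restricted, and low rank scheduling. arXiv:2203.06171.
19. D. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. Mathematical Programming, 1993.
20. D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM, 1985.
21. R. Morris. Counting large numbers of events in small registers. Comm. ACM, 1978.
22. J. Li, W. Yuan. Stochastic combinatorial optimization via Poisson approximation. STOC 2013.
23. R. Lipton, R. Tarjan. Applications of a planar separator theorem. SIAM J. Computing, 1980.
24. N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. Combinatorica, 2000.
25. R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.
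26. M. Romero, M. Wrochna, S. Živný. Treewidth-pliability and PTAS for Max-CSPs. SODA 2021.
27. D. Y. Kang, O. Kwon, T. Strømme, J. A. Telle. A width parameter useful for chordal and co-comparability graphs. Theoretical Computer Science, 2017.
28. F. Reidl, F. Sánchez Villaamil, K. Stavropoulos. Characterising bounded expansion by neighbourhood complexity. European J. Combinatorics, 2019.
29. N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. J. AMS, 1990.
30. M. Grötschel, L. Lovász, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.
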